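# Contiguous Envy-Free Cake Cutting with Piecewise Uniform Valuations: One Interval Is Easy, Two Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to divide a cake into contiguous pieces without envy when the number of agents is part of the input. If every agent uniformly values a single, explicitly given interval, we compute an exactly envy-free allocation in strongly polynomial time. If an agent may uniformly value two intervals, we show that finding an $\varepsilon$-envy-free allocation is PPAD-complete for some small absolute constant $\varepsilon>0$. We also give a polynomial-time approximation scheme for additive envy when every agent's value is spread over one window without sharp spikes. This covers all log-concave densities, with no relation required between different agents. Finally, we derive the corresponding one-block/two-block dichotomy for envy-freeness up to one item, for binary valuations over items on a line.

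## 1 Introduction

In *cake cutting*, a divisible resource must be shared among agents who disagree about the value of its parts. When the resource is time or land, each agent typically needs a *contiguous* piece. A contiguous allocation in which nobody prefers another agent's piece to her own always exists (Stromquist, 1980; Woodall, 1980). Finding such an *envy-free* allocation is another matter. No finite query protocol does so for three or more agents (Stromquist, 2008), and for explicit piecewise constant valuations the problem is PPAD-complete (Kawase, Roy and Sanpui, 2026).

The difficulty is visible in the simplest scheduling model. Suppose that each agent has a release date and a deadline, and wants as much time as possible between the two. Alijani et al. (2017) solved this case when no agent's interval is strictly contained in another's. For arbitrary intervals, Goldberg, Hollender and Suksompong (2020) gave a polynomial-time algorithm with additive envy $1/4$. They asked whether this bound can be lowered, either for single intervals or for piecewise uniform valuations, and whether some constant amount of envy is hard to achieve. Kawase et al. (2026) likewise leave constant envy open, since their reduction needs inverse-polynomial precision.

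We show that the answer depends sharply on the number of intervals. With one interval per agent, envy can be removed altogether. With two, even a small constant amount is hard to achieve.

### 1.1 Our Contributions

First, in Section 3 we give a strongly polynomial algorithm for *exact* envy-freeness when every agent uniformly values one interval with given rational endpoints. It is a moving-knife procedure that maintains a fair division of a growing prefix of the cake. Procedures that follow a path of solutions in this way usually come with no polynomial bound. We show that the path can be chosen so that no knife ever moves left, and that it then has only $O(n^4)$ linear segments, where $n$ is the number of agents.

Next, in Section 4 we drop uniformity. For every fixed $\varepsilon>0$, we compute an $\varepsilon$-envy-free allocation in polynomial time if each density is either log-concave, or supported on an interval and at most a constant times its average there. Different agents may have entirely different shapes, locations and scales. For the second class, running time polynomial in $1/\varepsilon$ is impossible unless PPAD $\subseteq$ FP.

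In Section 5 we prove PPAD-completeness for a small constant $\varepsilon$ when every agent uniformly values at most two intervals. Hence neither algorithm extends to a second interval unless PPAD $\subseteq$ FP. Finally, in Section 6 we transfer the dichotomy to indivisible items.

### 1.2 Further Related Work

For general valuations, Barman and Kulkarni (2023) achieve additive envy $1/4+o(1)$ in polynomial time. Barman and Rathi (2020) achieve arbitrary precision under monotone likelihood ratios. Their condition covers translates of one log-concave density, but in general it excludes nested intervals and Gaussians of different variances. Kawase et al. (2026) give an approximation scheme when all densities are bounded by a constant, in which case one grid serves every agent. Our scheme has to handle an unbounded number of scales.

Single-interval valuations have also been studied with non-contiguous shares and few cuts (Alijani et al., 2017; Asano and Umeda, 2020). For a constant number of agents, see Hollender and Rubinstein (2025) and Mackenzie and Suzuki (2026). For the different problem of consensus halving, hardness with two intervals per agent is due to Filos-Ratsikas et al. (2023).

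## 2 Preliminaries

The cake is $[0,1]$. Each of the $n$ agents has a non-negative density of total mass $1$, and $v_i(I)$ denotes its integral over $I$. A *contiguous allocation* partitions the cake into $n$ possibly empty intervals $X_1,\dots,X_n$, with $X_i$ going to agent $i$. It is *$\varepsilon$-envy-free* if $v_i(X_i)\ge v_i(X_j)-\varepsilon$ for all $i,j$, and *envy-free* if this holds with $\varepsilon=0$. An agent *uniformly values* a union of intervals if her density is constant on that union and zero elsewhere.

We use the following form of a theorem of Lovász (1970).

**Lemma 2.1.** *For a family of $|V|-1$ subsets of a finite set $V$, the following are equivalent.*

*(a) Every non-empty subfamily $S$ covers at least $|S|+1$ elements.*

*(b) One can choose two elements from each set so that the chosen pairs form a spanning tree on $V$.*

*Proof.* A forest with $s\ge1$ edges touches at least $s+1$ vertices, so (b) implies (a). Assume (a) and fix a root. By Hall's theorem, the sets can be matched to the other elements. Grow a tree from the root. While its vertex set $U$ is not $V$, condition (a) shows that some set matched to an element outside $U$ also contains an element of $U$. Join these two elements. ∎

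We call such a family *spanning*. Rooting the tree at any element matches the sets to all the remaining elements.

## 3 An Exact Algorithm for One Interval

**Theorem 3.1.** *Suppose that every agent $i$ uniformly values a single interval $[a_i,b_i]$ with given rational endpoints. Then Algorithm 1 computes a contiguous envy-free allocation in strongly polynomial time.*

The algorithm sets agent $n$ aside and cuts the cake into $n$ pieces such that the other agents' sets of favorite pieces are spanning. Agent $n$ can then choose first. The existence of such a division goes back to Woodall (1980).

To find one, we move a special knife, the *frontier*, across the cake. Whenever it reaches the start of an agent's interval, we admit that agent and add a knife. The other knives move so as to preserve the spanning property behind the frontier.

> **Algorithm 1: Envy-Free Algorithm for Uniform Single-Interval Valuations**
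>
> 1. Place the frontier at $0$.
> 2. While the frontier is to the left of $1$:
>    - Admit each unadmitted agent $i<n$ for whom $a_i$ is the position of the frontier, adding one knife there for each.
>    - Compute non-negative knife speeds by Lemma 3.4.
>    - Move the knives at these speeds until the first *event* (Section 3.3).
> 3. Give agent $n$ a favorite piece, and match the other agents to favorites among the remaining pieces.

Throughout this section we rescale valuations, so that the value of a piece to agent $i$ is the length of its intersection with $[a_i,b_i]$.

### 3.1 Configurations and Zones

A *configuration* has $k$ admitted agents and knives $x_1\le\dots\le x_{k+1}$, the last of which is the frontier. Put $x_0=-\infty$ and $x_{k+2}=\infty$, and let *piece* $r$ be $(x_r,x_{r+1}]$. Piece $k+1$ is not on offer.

For an admitted agent $i$, let $p_i$ and $q_i$ be the pieces containing $a_i$ and $b_i$. Her *options* are the pieces $p_i,\dots,\min(q_i,k)$. Her *favorites* are her most valuable options, and their value is her *level*. The configuration is *balanced* if the sets of favorites are spanning on $\{0,\dots,k\}$. In that case $p_i<q_i$, and the value of option $r$ is

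$$
x_{r+1}-a_i\ \ (r=p_i),\qquad x_{r+1}-x_r\ \ (p_i<r<q_i),\qquad b_i-x_r\ \ (r=q_i).\tag{1}
$$

Knives will only move right. A *phase* ends whenever a knife arrives at one of the points $a_i$, $b_i$ or $1$. Within a phase, all $p_i$ and $q_i$ are constant. Moreover, the knives stay in order as long as the favorites computed from (1) are spanning. Indeed, each piece is then a favorite of some agent $i$, so its length is at least her level, which is at least $x_{p_i+1}-a_i\ge0$.

Fix a phase that starts in a balanced configuration. Let $K_i=\{p_i+1,\dots,q_i\}$ be the set of knives in $[a_i,b_i)$. For a set $W$ of consecutive knives, Lemma 2.1 shows that at most $|W|$ agents have $K_i\subseteq W$, and at most $|W|-1$ if $W$ contains the frontier. Call $W$ *full* if there are exactly $|W|$ such agents. If two full sets $W,W'$ overlap or are adjacent, their union contains at least $|W|+|W'|-|W\cap W'|$ of the sets $K_i$, so it is full.

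A knife is *pinned* if it belongs to a full set, and *free* otherwise. Pinned knives will not move during the phase. The free knives split the pieces into *zones*, numbered $0,\dots,M+1$ from the left. The frontier is free, so zone $M+1$ consists of piece $k+1$ alone.

Let $P_i$ and $Q_i$ be the zones containing $p_i$ and $q_i$. A zone with $c$ pieces has exactly $c-1$ agents with both $p_i$ and $q_i$ in it. Their favorites are spanning on that zone, and their values do not change during the phase. The remaining $M$ agents have $P_i<Q_i$ and are called *active*. Call a zone a favorite of an agent if it contains one of her favorites. By contracting or inserting a spanning tree of each zone, we see that *the configuration is balanced exactly when the favorite zones of the active agents are spanning on $\{0,\dots,M\}$.* Until Section 3.4, "agent" means "active agent".

The *height* $H_r$ of zone $r$ is the largest length of a piece in it, so $H_0=H_{M+1}=\infty$. An agent's value for a zone is that of her best option in it. This is at most $H_r$, with equality if $P_i<r<Q_i$. Agent $i$ lies *within* $[P,Q]$ if $P\le P_i$ and $Q_i\le Q$. A pair of zones $(P,Q)$ with $Q\ge P+2$ is a *valley of height $h$* if

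$$h=\max_{P<r<Q}H_r<\min(H_P,H_Q).$$

**Lemma 3.2.** *In a balanced configuration, the following hold.*

*(a) For all zones $P<Q$, at most $Q-P-1$ agents lie within $[P,Q]$.*

*(b) If $(P,Q)$ is a valley of height $h$, then exactly $Q-P-1$ agents lie within $[P,Q]$, and all have level at most $h$. One of them has level $h$ and has $P$ or $Q$ as a favorite.*

*Proof.* (a) The knives separating the pieces of zones $P,\dots,Q$ include $Q-P$ free knives. If $Q-P$ agents lay within $[P,Q]$, this set of knives would be full, a contradiction.

(b) Root a spanning tree at zone $0$. This gives $Q-P-1$ distinct agents with a favorite strictly between $P$ and $Q$. Each has level at most $h$, so neither $P$ nor $Q$ is strictly between her end zones. Hence they all lie within $[P,Q]$, and by (a) nobody else does.

Let $T$ be the set of zones of height $h$ in the valley. An agent of level below $h$ in the valley lies within two consecutive members of $T\cup\{P,Q\}$. By (a), there are at most $Q-P-1-|T|$ such agents. So at least $|T|$ agents in the valley have level $h$. Their favorites belong to $T\cup\{P,Q\}$ and cover at least $|T|+1$ zones, so they include $P$ or $Q$. ∎

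### 3.2 Choosing the Speeds

Given knife speeds, the *rate* of an option is the derivative of its value (1). An agent *retains* those of her favorites that have the largest rate. We need speeds for which the retained zones are spanning. The next lemma treats zones of a single height, in an abstract form suited to induction.

**Lemma 3.3.** *Consider vertices $0,\dots,m+1$, variables $s_0,\dots,s_m$, and linear forms*

$$\mu_0=\lambda_0s_0,\qquad \mu_r=\lambda_rs_r-\rho_rs_{r-1}\quad(1\le r\le m),$$

*where all $\lambda_r,\rho_r\ge0$. Put $\rho_{m+1}=0$. There are $m$ agents. Agent $i$ has a non-empty interval $J_i=[c_i,d_i]\subseteq[0,m]$ of main options, where option $r$ has rate $\mu_r$. She may also have the extra option $d_i+1$, with rate $-\kappa_is_{d_i}$ for some $\kappa_i\ge\rho_{d_i+1}$. Assume that:*

*(i) every non-empty set $S$ of agents has at least $|S|+1$ distinct options;*

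*(ii) for each $d$, at most $d$ agents have $J_i\subseteq[0,d]$.*

*Then we can compute a non-zero $s\ge0$, and two options of maximum rate for each agent, such that these pairs form a forest with two components, one containing $0$ and the other $m+1$.*

*Proof.* We use induction on $m$. Call $[c,d]\subseteq[0,m]$ *tight* if at least $d-c+1$ agents have $J_i\subseteq[c,d]$.

*Case 1: No interval is tight.* This includes $m=0$. The main options of any set of agents form a union of maximal intervals, each with more vertices than agents. By Lemma 2.1, the main options yield a spanning tree on $[0,m]$. Extra options have non-positive rates, so it suffices to arrange $\mu_0=\dots=\mu_m$.

If $\lambda_1,\dots,\lambda_m>0$, put $s_0=1$ and $s_r=(\mu_0+\rho_rs_{r-1})/\lambda_r$. Otherwise, let $e\ge1$ be the largest index with $\lambda_e=0$. Put $s_0=\dots=s_{e-1}=0$ and $s_e=1$, and use the same recurrence for $r>e$.

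*Case 2: Some interval is tight.* Let $[c,d]$ be an inclusion-minimal one, and let $S$ be its set of agents. By (ii), $c\ge1$. By (i), $|S|=d-c+1$ and some member of $S$ has the extra option $d+1$. Let $\kappa$ be the least $\kappa_i$ among such members. We impose

$$\mu_c=\dots=\mu_d=-\kappa s_d,\qquad\text{that is,}\qquad \rho_rs_{r-1}=\lambda_rs_r+\kappa s_d\quad(c\le r\le d).$$

This system has a non-zero non-negative solution $(s_{c-1},\dots,s_d)$. If $\rho_c,\dots,\rho_d>0$, put $s_d=1$ and solve leftwards. Otherwise, let $e\in[c,d]$ be the least index with $\rho_e=0$, put $s_e=\dots=s_d=0$ and $s_{e-1}=1$, and solve leftwards. From now on, let $(s_{c-1},\dots,s_d)$ be $\sigma$ times this solution, for a new variable $\sigma\ge0$.

An extra option at $r\le m$ has rate at most $\mu_r$. Hence every member of $S$ attains her maximum rate on all her main options, and an agent defining $\kappa$ also attains it on $d+1$. By minimality of $[c,d]$, the main options of a non-empty proper subset $S'\subset S$ cover at least $|S'|+1$ vertices, and those of $S$ cover $[c,d]$. Lemma 2.1 therefore gives a spanning tree on $[c,d+1]$ formed by maximum-rate options of $S$.

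Delete $S$ and contract $[c,d+1]$ into the vertex $d+1$. The remaining forms have the required shape, with $\sigma$ replacing $s_{c-1},\dots,s_d$. Every option in $[c,d]$, and every extra option at $d+1$, has a rate that is a multiple of $\sigma$ and is at most $-\rho_{d+1}s_d$. Consider a remaining agent with an option in $[c,d+1]$.

- If $d+1$ is one of her main options, it is at least as good as her options in $[c,d]$. It stays a main option.
- Otherwise, $c-1$ is one of her main options. Her best option in $[c,d+1]$ becomes her extra option, and the bound above is the required condition on its coefficient.

Condition (i) survives. For a set of agents with an option at the contracted vertex, apply the old condition to its union with $S$. Other sets are unaffected. Condition (ii) survives in the same way: add $S$ for prefixes reaching $c-1$ or beyond.

Apply the induction hypothesis, undo the contraction, and add the tree formed by $S$. ∎

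**Lemma 3.4.** *In a balanced configuration, we can compute in strongly polynomial time non-negative integer speeds for the free knives, not all zero and with $O(n)$ bits each, such that the retained zones are spanning.*

*Proof.* We remove zones in order of height, always keeping $0$ and $M+1$. The free knives between two consecutive surviving zones $P,Q$ form a *group*. Each group has a non-zero, non-negative *pattern* of speeds, and we maintain two properties.

1. All zones strictly between $P$ and $Q$ are lower than both.
2. If the group moves at any non-negative multiple of its pattern, the agents within $[P,Q]$ can choose pairs of retained zones forming a forest on $P,\dots,Q$ with two components, which separate $P$ from $Q$.

The rates of these agents depend only on this group. Initially each group is one knife with pattern $(1)$, and Lemma 3.2(a) gives the second property.

Let $t$ be the least height of a surviving zone among $1,\dots,M$. Take a maximal run of consecutive surviving zones of height $t$. Relabel them $1,\dots,m$, and label their surviving neighbors $P$ and $Q$ as $0$ and $m+1$. Then $(P,Q)$ is a valley of height $t$. Let the group between $r$ and $r+1$ move at $s_r$ times its pattern.

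By Lemma 3.2, exactly $m$ agents lie within $[P,Q]$ but not within two consecutive surviving zones. Each has a zone of the run strictly between her end zones, so her level is $t$ and all her favorites are surviving zones. Her favorites to the left of $Q_i$ form a non-empty interval of labels, and these are her main options. If $Q_i$ is a favorite, it is her extra option.

Condition (i) of Lemma 3.3 holds by balance. For (ii), apply Lemma 3.2(a) to the zones labeled $0$ and $d+1$. Then subtract the agents lying within consecutive surviving zones, of whom there is one per removed zone.

It remains to check the rates, where the rate of a favorite zone means the best rate of a favorite in it. In a zone with several pieces, the first piece can only shrink, the last can only grow, and the others are constant.

- *A main option $r\ge1$.* The agent's interval covers a suffix of the zone, and this suffix contains a whole piece of length $t$. So it contains the rightmost such piece, which has the best rate. This rate does not depend on the agent and has the form $\mu_r$.
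- *The main option $0$.* The agent's rightmost favorite in zone $P$ is the rightmost piece of that zone with length at least $t$. If this is the last piece of the zone, the best rate is the speed of the knife to its right. Otherwise it is zero. Again the rate does not depend on the agent, and it has the form $\mu_0$.
- *An extra option $r$.* If her only favorite in the zone is its first piece, the rate is minus the speed of the knife to its left, so $\kappa_i\ge\rho_r$. Otherwise the rate is zero. In that case $\rho_r=0$, because either $r=m+1$ or the rightmost piece of length $t$ is not the first.

Lemma 3.3 now combines the $m+1$ patterns into one. Adding its forest to the earlier forests gives the second property for $[P,Q]$, and we remove the run. Eventually only zones $0$ and $M+1$ survive. Nobody has an option in zone $M+1$, so the forest contains a spanning tree on $\{0,\dots,M\}$.

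By induction, each pattern constructed here or in Lemma 3.3 is determined up to scaling by equations of two kinds: a speed is zero, or two options have equal rates. Each equation involves at most four speeds and has integer coefficients of absolute value at most $2$. By Cramer's rule and Hadamard's inequality, the pattern can be scaled to integers with $O(n)$ bits. ∎

### 3.3 How Long the Speeds Remain Valid

A *term* is an option value from (1) or the length of one of the pieces $1,\dots,k$. It belongs to the zone of its piece. Each term is a right boundary minus a left boundary. It is *rising* if its left boundary is some $a_i$ or a pinned knife, and *falling* if its right boundary is some $b_i$ or a pinned knife. A term may be both. Throughout a phase, rising terms never decrease and falling terms never increase.

An *event* occurs when the phase ends, or when a rising term becomes equal to a falling term that was previously larger. The next lemma shows that no other coincidence needs attention.

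**Lemma 3.5.** *If the knives move at the speeds of Lemma 3.4, every retained option remains a favorite until the first event.*

*Proof.* Let the motion start at time $0$, and let the first event occur at time $\tau^*$. Terms are affine functions of time. Two terms *collide* if they are not identical as functions but agree at some time in $(0,\tau^*)$. We make two observations.

(A) *A rising term and a falling term do not collide.* A collision would be an event.

(B) *Two terms of the same zone do not collide.* If they belong to different pieces, the left one is falling and the right one is rising. The terms of a single piece have the forms $x_{r+1}-x_r$, $x_{r+1}-a$ and $b-x_r$. Two of the same form differ by a constant, and the last two forms are covered by (A). The remaining differences are $a-x_r$, which stays positive during the phase, and $x_{r+1}-b$, which is non-negative and non-decreasing.

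By (B), each finite height, and each agent's value for each zone, coincides with a single term on $[0,\tau^*]$. The value of agent $i$ for $P_i$ is a rising term, and her value for $Q_i$ is a falling term if $Q_i\le M$.

Suppose the lemma fails. Let $\sigma\in(0,\tau^*)$ be the first time at which an unretained option of some agent $i$ reaches the value of her retained options. The configuration is balanced on $[0,\sigma]$. By (B), the two options lie in different zones $X$ and $Y$, and her values $f_X,f_Y$ for these zones collide at $\sigma$. Their common value at $\sigma$ is her level. Choose $\tau\in(0,\sigma)$ so that no two terms collide in $[\tau,\sigma)$. In particular, terms that agree at $\tau$ are identical.

We attach to $X$ a zone $B_X$, called its *base*.

- If $f_X(\tau)<H_X(\tau)$, then $X$ is $P_i$ or $Q_i$. Put $B_X=X$, and call it a left or right base, respectively.
- Otherwise, let $P<X<Q$ be the nearest zones strictly higher than $X$ at time $\tau$. By Lemma 3.2(b), $f_X$ is identical to a rising term of $P$ or a falling term of $Q$. Take $P$ as a left base or $Q$ as a right base, accordingly.

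In both cases, $f_X$ is identical to a term of $B_X$, which is rising for a left base and falling for a right base. At time $\tau$, all zones from $B_X$ (exclusive) to $X$ (inclusive) have height at most $f_X$, while $H_{B_X}>f_X$. By (B),

$$H_{B_X}(\sigma)>f_X(\sigma).\tag{2}$$

So $B_X$ is not strictly between $P_i$ and $Q_i$. Hence a left base is at most $P_i$, and a right base is at least $Q_i$. Define $B_Y$ in the same way.

Since $f_X$ and $f_Y$ collide, (A) shows that the two bases are on the same side, and (B) shows that they differ. Suppose they are left bases; the other case is symmetric. Exchanging names if necessary, we have $B_X<B_Y\le P_i\le X$. Thus $H_{B_Y}\le f_X$ at time $\tau$, and by the choice of $\tau$ also at time $\sigma$. But (2) for $Y$ gives $H_{B_Y}(\sigma)>f_Y(\sigma)=f_X(\sigma)$, a contradiction. ∎

### 3.4 Proof of Theorem 3.1

The initial configuration is balanced, and Lemmas 3.4 and 3.5 preserve balance during each motion. Some knife moves, so an event always occurs.

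At the end of a phase, the option sets may change. Any new option has value zero. Agent $i$ loses an option only when a knife arrives at $b_i$. The lost option then has value zero, while her options cover $[a_i,b_i]$, so it was not a favorite. Admission also preserves balance: all options of the new agent have value zero, so she can attach the new empty piece to its left neighbor in the tree.

When the frontier reaches $1$, all $n-1$ agents have been admitted, and the pieces on offer divide the cake into $n$ intervals. Pieces that are not options have value zero, so favorites are best among all pieces. Rooting the tree at the piece chosen by agent $n$ gives an envy-free allocation.

Each of the at most $n$ knives arrives at each of $O(n)$ endpoints at most once, so there are $O(n^2)$ phases. A phase has $O(n)$ distinct terms. Once a rising term has reached a falling term, it stays at least as large for the rest of the phase. Hence there are $O(n^2)$ events per phase and $O(n^4)$ in total.

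The duration of a motion is an integer combination of current positions and endpoints, divided by an $O(n)$-bit integer. A common denominator of the positions therefore gains $O(n)$ bits per event. The algorithm is thus strongly polynomial. ∎

## 4 An Approximation Scheme for Non-Uniform Valuations

We now access valuations through Robertson–Webb queries, which return the value of an interval or the leftmost point at which a given value is reached. For $0<\delta<1/2$, let the *window* $W_i$ be the interval between the leftmost points at which agent $i$'s cumulative value reaches $\delta$ and $1-\delta$. Her valuation is *$(\delta,K)$-local* if every interval of length at most $|W_i|/K$ has value at most $\delta$.

**Theorem 4.1.** *Let $0<\varepsilon<1$, and let $K\ge2$ be an integer. If all valuations are $(\varepsilon/8,K)$-local, a contiguous $\varepsilon$-envy-free allocation can be computed with $O(nK)$ queries. The running time is $(nK)^{O(K\log K)}$ times a polynomial in the bit length of the answers.*

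**Corollary 4.2.** *Fix $\varepsilon>0$ and $C\ge1$. Suppose each agent's density is either log-concave, or supported on an interval $I_i$ and bounded by $C/|I_i|$. Then a contiguous $\varepsilon$-envy-free allocation can be computed in polynomial time in the Robertson–Webb model.*

*Proof.* Put $\delta=\varepsilon/8$. In the second case $W_i\subseteq I_i$, so any $K\ge C/\delta$ works. Now let $f$ be log-concave, with distribution function $F$ and supremum $f^*$. The function $f\circ F^{-1}$ is concave on $(0,1)$, since its derivative is $(\ln f)'\circ F^{-1}$ (see Bobkov, 1996). Thus $f(F^{-1}(p))\ge f^*\min(p,1-p)$, and

$$|W_i|=\int_\delta^{1-\delta}\frac{dp}{f(F^{-1}(p))}\le\frac{2\ln(1/\delta)}{f^*}.$$

So any $K\ge 2\ln(1/\delta)/\delta$ works. ∎

Kawase et al. (2026, Theorem 1) prove PPAD-hardness with $\varepsilon$ given in unary and all densities at most $2$. Hence, already for $C=2$, the running time cannot be polynomial in $n$ and $1/\varepsilon$ unless PPAD $\subseteq$ FP.

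*Proof of Theorem 4.1.* We give each agent a grid at her own scale, and show that the interactions between the grids have logarithmic treewidth. The last step adapts the idea behind logarithmic separators for hyperbolic intersection graphs (Kisfaludi-Bak, 2020).

**Discretization.** Put $\delta=\varepsilon/8$ and $K'=2K+1$. A *cell* is a half-open dyadic subinterval of $[0,1)$. For agent $i$, choose a power of two $d_i$ with $|W_i|/(2K)<d_i\le|W_i|/K$. Her *row* consists of $K'$ consecutive cells of length $d_i$, starting with the one that contains the left end of $W_i$ and stopping early if the cake ends. Each of these cells is worth at most $\delta$ to her, and everything outside the row is worth at most $2\delta$. We query her value for each cell of her row.

Given a set of cuts, a cell is *clean* if it contains no cut. For a clean cell $E$ in her row, let $w_i(E)$ be the value of the maximal run of clean row cells containing $E$. Let $w_i^*$ be the largest such value, or $0$ if there is none. The value of a piece exceeds that of the row cells in its interior by at most $4\delta$. Hence her best piece has value between $w_i^*$ and $w_i^*+4\delta$.

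A *plan* is a set of cuts together with a clean row cell $E_i$ for each agent with $w_i^*>4\delta$. We require that $w_i(E_i)\ge w_i^*-4\delta$ and that the cells $E_i$ lie in different pieces.

An envy-free allocation, which exists by Stromquist (1980), yields a plan with at most $n-1$ cuts: choose $E_i$ in the interior of agent $i$'s piece. Conversely, take any plan with at most $n-1$ cuts. Give each agent who has a cell the piece containing it, and distribute the other pieces arbitrarily, adding empty ones if needed. The envy is at most $8\delta=\varepsilon$. So it suffices to find a plan with the fewest cuts.

**Local constraints.** Take $[0,1)$ and all row cells, and close this set under least common dyadic ancestors. The result is a tree with $N=O(nK)$ nodes, each with at most two children. Each node is the union of its children and at most three *gaps*. Every row cell contains a given gap or is disjoint from it. We may therefore assume that each gap has at most one cut, at its midpoint.

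Reading the cuts and chosen cells inside a node from left to right gives a word in the letters "cut" and "choice". Chosen cells are clean and lie in different pieces exactly when no chosen cell contains another letter and no two choices are adjacent. Label each node with:

- the set of its gaps that contain a cut;
- the row, if any, for which the node is chosen;
- the first and last letters of its word, if non-empty, and whether the word contains a cut.

A cell belongs to at most $K'$ distinct rows, so each node has $O(K)$ possible labels. The conditions on words are enforced by one constraint on each node and its children. For each distinct row, one further constraint says that its agents with $w_i^*>4\delta$ can be matched to suitable cells chosen for that row. This depends only on the labels in the row, and is checked by bipartite matching. We minimize the total number of cuts.

**Treewidth.** Let $G$ join each node to its parent and to all nodes of equal length at most $K'$ cells away. We claim that, for every non-empty set $U$ of nodes, deleting $O(K\log N)$ nodes leaves components with at most $7|U|/8$ members of $U$ each.

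Let $D$ be a shortest cell containing more than $|U|/8$ members of $U$, and put $d=|D|/2$. Let $D^-$ and $D^+$ be the intervals of length $d$ adjacent to $D$, possibly outside the cake. Each of $D^-$, $D^+$ and the two halves of $D$ contains at most $|U|/8$ members of $U$.

Call a node $E$ *near* a point $x$ if $|E|\le d$ and $E$ is within distance $K'|E|$ of $x$. At each of the $O(\log N)$ lengths between $d/N$ and $d$, only $O(K)$ nodes are near any given point. A shorter node is near a uniformly random point of $D^-$ with probability $O(K/N)$. So some $x\in D^-$ has $O(K\log N)$ near nodes, and likewise some $y\in D^+$.

Delete the nodes near $x$ or $y$, and delete $D$ if it is a node. Also delete the maximal node, if any, in each of the four intervals of length $d$; it is unique by closure under common ancestors. Call a remaining node *inner* if it has length at most $d$ and lies in $[x,y]$.

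Every remaining neighbor of an inner node is inner. This is clear for children. For neighbors of equal length, it holds because the inner node is not near $x$ or $y$. The parent has length at most $d$, so it is inner unless it contains $x$ or $y$, in which case it was deleted. The inner nodes include at most $|U|/2$ members of $U$. The other remaining nodes include none contained in $D$. This proves the claim.

We now use standard facts (Cygan et al., 2015, Chapter 7). If every vertex subset has a balanced separator of size $s$, the treewidth is $O(s)$, and a tree decomposition of width $O(s)$ can be found in time $2^{O(s)}\operatorname{poly}(N)$. Here $s=O(K\log N)$. Each row is a clique of $G$, so it lies in a bag. Adding to each bag the children of its nodes at most triples its size, and puts every constraint in a bag. Dynamic programming then finds an optimal labeling in time $K^{O(K\log N)}\operatorname{poly}(N)=N^{O(K\log K)}$. ∎

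## 5 Hardness for Two Intervals

**Theorem 5.1.** *There is a constant $\varepsilon>0$ such that finding a contiguous $\varepsilon$-envy-free allocation is PPAD-complete, even if every agent uniformly values a union of at most two intervals.*

The constant that we obtain is very small, and we have not optimized it. Membership in PPAD holds for all explicit piecewise constant valuations (Deng, Qi and Saberi, 2012; see Kawase et al., 2026, Lemma 3).

Like Kawase et al., we reduce from *threshold games*, although our construction is different. Given a directed graph, write $\Sigma_v$ for the sum of $z_u$ over the in-neighbors $u$ of $v$. The task is to find $z\in[0,1]^V$ such that, for every vertex $v$,

$$\Sigma_v<0.4\ \Rightarrow\ z_v\ge0.9,\qquad\qquad \Sigma_v>0.6\ \Rightarrow\ z_v\le0.1.\tag{3}$$

This is PPAD-hard even when all in-degrees and out-degrees are at most two (Deligkas et al., 2024, Theorem 4.23).

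Our first gadget, a *counter*, is a long interval shared by many agents. The more of them are served elsewhere, the longer the pieces of those who stay. Our second gadget, a *switch*, compares that length with a threshold. It exploits the fact that deleting both ends of an odd path changes its maximum independent set completely.

*Proof.* Put $D=10^4$, $A=500D^2$, $R=100A^2$ and $\eta=1/(3R)$. We work on a long cake and measure value by length. Every agent will desire total length at most $R+2$. After rescaling, an $\varepsilon$-envy-free allocation with $\varepsilon=\eta/(R+2)$ therefore has envy at most $\eta$ in these units.

**Counter-Gadget.** A counter $c$ has a region of length $R$, its *reservoir*, and exactly $R$ agents. It also has some *slots*, which are short intervals in other regions. For each slot, two of its agents desire the reservoir and that slot. Its other agents desire only the reservoir.

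**Switch-Gadget.** A switch has an input counter $c$, an output counter $c'$, a private helper counter $h$, and an integer threshold $0<\theta\le A$. Its region contains $D$ disjoint *chains* of slots. Along a chain, the left endpoints are $0.7$ apart. The two end slots have length $1+\theta/R$, and the inner slots have length $1.1$. From left to right, the slots belong to

$$c,\ c',h,c',\dots,h,c',\ c\quad\text{in a positive switch},$$

$$c,\ h,c',h,\dots,c',h,\ c\quad\text{in a negative switch},$$

with $D$ slots of $c'$ in each chain.

**Instance.** Each vertex $v$ has two counters, $Z_v$ and $S_v$. For each arc $(u,v)$ and each $j=1,\dots,100$, add a positive switch from $Z_u$ to $S_v$ with threshold $jD^2/100$. For each $v$, add a negative switch from $S_v$ to $Z_v$ with threshold $50D^2$.

Place the regions in any order, with a *wall* between consecutive ones. A wall is a region of length $1$ with two agents who desire only that wall. We can take all endpoints to be multiples of $1/R$. Each counter has at most $A$ agents with slots, and each region is valued by at most $R$ agents. The instance has linear size.

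Fix an allocation with envy at most $\eta$. Below, "overlap" means intersection of positive length.

**Claim 1.** *Every agent obtains positive value, and no piece overlaps two regions that are not walls.*

This plays the role of a similar claim of Goldberg et al. (2020). Call a region *crowded* if it contains more than $2R$ non-empty pieces. An agent with value zero desires an interval of length at least $1$, which each piece overlaps by at most $\eta$. That interval contains at least $3R-2$ pieces, so she values a crowded region.

If there are $k\ge1$ crowded regions, at most $kR$ agents therefore have value zero. However, each crowded region contains more than $R$ pieces whose owners do not value it, a contradiction. So nobody has value zero. Finally, a piece containing a whole wall would leave one of the wall's agents with value zero. This proves the claim.

For a counter $c$, let $t_c$ be the largest overlap of a piece with its reservoir. Let $N_c\le A$ be the number of its agents whose piece overlaps their own slot.

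**Claim 2.** $|t_c-1-N_c/R|\le2/R$.

The other $R-N_c$ agents each obtain at least $t_c-\eta$ from the reservoir. By Claim 1, they own every piece contained in it, and at most two further pieces overlap it. Hence

$$(R-N_c)(t_c-\eta)\le R\le(R-N_c+2)\,t_c.$$

The right inequality gives $t_c\ge1+(N_c-2)/R$. Since $N_c^2\le R-N_c$, the left one gives $t_c\le1+(N_c+1)/R+\eta$. This proves the claim.

In particular, $0.98\le t_c-\eta$ and $t_c+\eta\le1.02$. Call a slot *taken* if the piece of one of its two agents overlaps it. That overlap is at least $t_c-\eta$, where $c$ is the slot's counter. Two such overlaps fit neither in one slot nor in two consecutive slots, whose union has length at most $1.8$. So $N_c$ counts the taken slots of $c$, and consecutive slots are never both taken.

Moreover, one agent of each slot is served in the reservoir, with value at most $t_c$. Therefore *every slot of $c$ longer than $t_c+\eta$ has a cut in its interior.*

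Consider a switch with input $c$ and threshold $\theta$. If it is positive, call it *on* when $N_c\ge\theta+4$ and *off* when $N_c\le\theta-4$. If it is negative, exchange these two conditions.

**Claim 3.** *If a switch is on, at least $D^2-D$ of its output slots are taken. If it is off, at most $D$ are.*

Inner slots always have interior cuts. If $N_c\le\theta-4$, Claim 2 shows that the end slots do too, and we call all slots *live*. If $N_c\ge\theta+4$, the end slots are shorter than $t_c-\eta$ and cannot be taken, and we call only the inner slots live.

In either case, each chain has an odd number $2g-1$ of live slots. Each live slot has an interior cut, and only live slots can be taken. The odd-numbered live slots are disjoint, so the region has at least $Dg$ distinct cuts and contains at least $Dg-1$ non-empty pieces. By Claim 1, the owner of each of these pieces takes a slot.

A chain has at most $g$ taken slots, with equality only if they are exactly its odd-numbered live slots. Hence equality holds in all chains except possibly one. By construction, the odd-numbered live slots include all output slots when the switch is on, and none when it is off. This proves the claim.

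**Decoding.** Put $z_v=\min(1,N_{Z_v}/D^2)$. For an arc $(u,v)$, switch $j$ is on if $j\le100z_u-1$ and off if $j\ge100z_u+1$. Any switch contributes between $0$ and $D^2$ to its output. So the switches of this arc contribute an amount to $N_{S_v}$ that is within $2D^2+100D$ of $100z_uD^2$. The counter $S_v$ has at most two incoming arcs and $2D$ further slots. Hence

$$\left|N_{S_v}/D^2-100\,\Sigma_v\right|\le4+202/D<5.$$

If $\Sigma_v<0.4$, the negative switch of $v$ is on, so $z_v\ge1-1/D$. If $\Sigma_v>0.6$, it is off. Since $Z_v$ is the input of at most $200$ switches, we then have $N_{Z_v}\le D+200\cdot2D$, and so $z_v<0.1$. Thus $z$ satisfies (3). ∎

## 6 Consequences for Indivisible Items

Suppose that $m$ items lie on a line, and that each agent has an additive valuation giving each item value $0$ or $1$. An allocation is *envy-free up to one item (EF1)* if any envy can be removed by deleting one item from the envied bundle. For binary valuations, this means that envy is at most $1$. Contiguous EF1 allocations always exist (Suksompong, 2019; Igarashi, 2023), and finding one is PPAD-complete (Kawase et al., 2026). Our results locate the boundary in terms of the number of valued blocks.

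**Theorem 6.1.** *For binary valuations over items on a line:*

*(a) If each agent values a single non-empty block, given by its endpoints, a contiguous EF1 allocation can be computed in time polynomial in $n$ and $\log m$.*

*(b) If each agent values at most two blocks, finding one is PPAD-hard, even when each agent values only a constant number of items.*

*Proof.* (a) We use the rounding idea of Suksompong (2019). Identify item $j$ with $[j-1,j]$, apply Theorem 3.1, and round every cut up to an integer. Each agent's cumulative value at each cut grows by an amount in $[0,1)$, so her value for each piece changes by less than $1$. Her envy is then an integer smaller than $2$.

(b) Divide the cake of Section 5 into items of length $\eta$. Each agent values at most $3R(R+2)$ items, in at most two blocks. An EF1 allocation of the items is an allocation of the cake with envy at most $\eta$. ∎

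## 7 Conclusion

For piecewise uniform valuations, we have shown that contiguous envy-free cake cutting is exactly solvable in strongly polynomial time with one interval per agent, and PPAD-hard for some constant envy with two. Log-concave densities, and densities bounded by a constant multiple of a uniform single-interval density, admit an approximation scheme.

Several questions remain. The constant in Theorem 5.1 is far below the known algorithmic guarantees, and we do not know the best envy achievable for two intervals. We also do not know whether log-concave densities admit a scheme with running time polynomial in $1/\varepsilon$. Finally, Algorithm 1 finds one envy-free allocation. It would be interesting to determine whether, for single intervals, one can also efficiently find the envy-free allocation that is best for a given agent.
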